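# Exact Cross Validation on Latin hypercube designs, and a criterion for the suitability of a design of experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross Validation (CV) is studied for predictors of an arbitrary deterministic function, when the $n$ observation points are random but dependent.

First, arbitrary predictors and losses with values in $[0,1]$ are considered. For every design and every rule selecting the training points, the smallest worst-case bias of a $[0,1]$-valued risk estimator is determined, and a form of CV attains it. On a random Latin hypercube in dimension $d$, this bias can vanish only if the at most $d$ points sharing a stratum with the prediction point are left out. Leaving out exactly these points makes the others exchangeable with the prediction point, which yields unbiased CV and finite-sample conformal coverage. For $d\ge2$ and large $n$, leaving out $4d+4$ points on average allows unbiased CV on Latin hypercubes conditioned on any minimal distance up to $c_dn^{-1/d}$.

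Second, ordinary Leave-One-Out is studied for Kriging with a fixed Matérn correlation and $d\ge 2$, on the maximin design among $M$ random Latin hypercubes. If $\log M=o(n)$, the normalized Leave-One-Out errors asymptotically have the distribution of the normalized prediction errors, uniformly over all functions. For regularity $\nu<1$, this condition is also necessary.

## 1. Introduction

A Kriging model of a numerical code is usually assessed on the runs that served to build it. Since the code is deterministic, no covariance function can be assumed correct, and Cross Validation (CV) is the standard safeguard. Bachoc (2013) compared CV with Maximum Likelihood under misspecification and found that the outcome depends on the Design Of Experiments (DOE). CV was the more robust method on Simple Random Sampling (SRS) and on maximin Latin Hypercube Sampling (LHS-Maximin), but it failed on a sparse grid. That paper closes by asking for a numerical criterion of the suitability of a DOE for CV. Iooss et al. (2010) had also warned that CV can mislead on structured designs.

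Later theory for misspecified CV concerns independent points (Bachoc, 2018), or rates under regularity assumptions on the response (Naslidnyk et al., 2023; Karvonen and Bachoc, 2025). Guarantees that hold for every response come from conformal prediction (Vovk et al., 2005), the jackknife+ (Barber et al., 2021) and stability arguments (Steinberger and Leeb, 2023). Conformal methods have been adapted to surrogate models by Jaber et al. (2024), Pion and Vazquez (2025) and Hatstatt et al. (2026).

These guarantees require the design points and the prediction point to be exchangeable. This fails for Latin hypercubes (McKay et al., 1979) and their maximin versions (Morris and Mitchell, 1995), which are the usual designs of computer experiments. For these designs there is simulation evidence, recently in Rivera (2026). We know of no guarantee for an arbitrary function when one Latin hypercube serves for both training and validation.

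We proceed in two steps. In the first, the predictor is arbitrary and may include any estimation of hyper-parameters. We let its training set depend on the prediction point, and we determine exactly when its risk can be estimated without bias. The lower bound covers all $[0,1]$-valued estimators, whether or not they are based on CV. This gives a criterion of the kind requested: the mean number of points that must be left out. It equals $1$ for SRS, about $d$ for LHS, and $n$ for a randomly shifted grid. It stays bounded for Latin hypercubes whose minimal distance is a small multiple of the optimal order $n^{-1/d}$. In the second step, we determine how much maximin selection ordinary Leave-One-Out (LOO) tolerates, in the case of Matérn Kriging.

Section 2 gives the framework and the criterion. Sections 3 and 4 treat the LHS and LHS-Maximin designs. Section 5 addresses ordinary LOO. The proofs are in the appendices.

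## 2. Framework and criterion for a general design

Let $f:[0,1]^d\to\mathbb R$ be measurable. The DOE is a random set $X=\{x_1,\dots,x_n\}$ of distinct points, with law $\pi$. The prediction point $U$ is independent of $X$. Its law $\mu$ is uniform unless stated otherwise.

A *deletion rule* selects a training set $T\subset X$, using $X$, $U$ and possibly additional randomness, but not $f$. A *score* is a measurable function $s(T,f|_T,U,f(U))$ with values in $[0,1]$. Examples are a bounded loss of any predictor fitted on $T$, and the indicator that a prediction set misses $f(U)$.

**Definition 2.1.** The Risk is $\mathcal R(s,f)=\mathbb E\,s(T,f|_T,U,f(U))$. The minimax bias of the deletion rule is
$$\mathcal B=\sup_s\,\inf_e\,\sup_f\,\big|\mathbb E\,e(X,f|_X)-\mathcal R(s,f)\big|,$$
where $e$ ranges over all measurable estimators with values in $[0,1]$. The deficiency of the rule is
$$\delta=\min\ \mathbb P\big(T\cup\{U\}\not\subset X'\big),$$
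where the minimum is over all couplings of $(T,U)$ with a design $X'$ of law $\pi$.

Thus $\delta=0$ means that the training points and the prediction point together can be regarded as part of one design.

**Theorem 2.2.** *For every $\pi$, $\mu$ and deletion rule, $\mathcal B=\delta/2$. This remains true if the scores are restricted to the values $0$ and $1$.*

An optimal estimator is a CV estimator. It treats the observed design as $X'$, draws $(T,U)$ from the optimal coupling given $X'$, and averages the resulting scores.

**Definition 2.3.** The validation cost $\kappa(\pi,\mu)$ is the infimum of $\mathbb E|X\setminus T|$ over the deletion rules with $\delta=0$. It is infinite if there is no such rule.

For SRS, $\kappa=1$: one point must be deleted, and LOO shows that this suffices. For a regular grid shifted uniformly modulo one, $U$ almost surely lies on no common grid with a design point, so $\kappa=n$. For a deterministic design, such as a sparse grid, every rule has $\delta=1$.

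Couplings also yield prediction sets. Suppose that from $(X,U)$ we can draw $T_0\subset X$ and an $n$-point set $X'\supset T_0\cup\{U\}$, of any law. No evaluation of $f$ on $X'\setminus X$ will be needed. Given $X'$, draw $(T_j,U_j)$, $1\le j\le m$, independently from the conditional law of $(T_0,U)$ given $X'$.

Let $\mathrm{res}(W,x,y)$ be any measurable residual of a value $y$ at $x$, computed from the data on $W$. The normalized absolute Kriging error is an example. For $0<\alpha<1$, let $\mathcal C$ be the set of $y$ such that
$$\#\big\{j\ge 1:\ U_j\in T_0,\ \ \mathrm{res}(T_0\cap T_j,U,y)>\mathrm{res}(T_0\cap T_j,U_j,f(U_j))\big\}<(1-\alpha)(m+1).$$

**Proposition 2.4.** *For every $f$, $\mathbb P(f(U)\in\mathcal C)\ge1-2\alpha$. If, given $X'$, no point has probability larger than $L/n$ of being $U$, then a comparison is unavailable with probability $\mathbb P(U_1\notin T_0)\le L\,\mathbb E|X\setminus T_0|/n$.*

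This construction combines the jackknife+ with the resampling device of Besag and Clifford (1989).

## 3. Exact Cross Validation for the LHS design

In each direction $q\in\{1,\dots,d\}$, cut the cube into $n$ *slabs* of width $1/n$. The LHS design has coordinates $x_{i,q}=(p_q(i)-\xi_{i,q})/n$. The $p_q$ are uniform permutations, the $\xi_{i,q}$ are uniform on $(0,1)$, and all are independent. A tuple of points is *Latin* if no two of them share a slab. The LHS design is thus uniform on the Latin $n$-tuples.

In direction $q$, exactly one design point $x_{b_q}$ shares a slab with $U$. We call these points the *mates* of $U$ and write $N=\{b_1,\dots,b_d\}$. Given $X$, the labels $b_q$ are independent and uniform. We identify sets of labels with the corresponding sets of points.

Let $CV_k$ be the average of $s(X\setminus B,f|_{X\setminus B},x_i,f(x_i))$ over all $B$ of size $k$ and all $i\in B$.

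**Theorem 3.1.** *Let $X$ be the LHS design, with $n>d$.*

1. *Let $T=X\setminus N$. Given $N$, the points of $T$ together with $U$ form a uniform Latin tuple. In particular, they are exchangeable.*
2. *This rule has $\delta=0$, and $\sum_{k=1}^d\mathbb P(|N|=k)\,CV_k$ is unbiased for its Risk, for all $s$ and $f$.*
3. *Every rule satisfies $\delta\ge\mathbb P(T\cap N\ne\emptyset)$. Hence*
$$\kappa=n\big(1-(1-1/n)^d\big)\le d.$$
4. *If $k\ge1$ uniformly chosen points are deleted independently of $U$, then $\delta=1-(k/n)^d$.*

By item 4, the training sets of ordinary LOO have minimax bias $(1-n^{-d})/2$, whereas this bias is zero on SRS.

A simple example shows what the design hides. Let $f$ take independent random signs, either on the slabs of the first direction or on the cells of a much finer partition. The observations have the same law in both cases. Yet predicting by the value at the first mate has mean square error $0$ in one case and close to $2$ in the other.

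Item 1 transfers to LHS every guarantee that relies only on exchangeability. For instance, add a candidate observation $(U,y)$ to the data on $T=X\setminus N$ and compute the $|T|+1$ LOO residuals. Let $\mathcal C$ contain $y$ when more than $\alpha(|T|+1)$ of them are at least as large as the residual at $U$.

**Corollary 3.2.** *For every $f$ and every residual, $\mathbb P(f(U)\in\mathcal C)\ge1-\alpha$. If there are almost surely no ties, this probability is at most $1-\alpha+1/(n-d+1)$.*

For Kriging with a fixed correlation function, deleting the mates is an update of rank at most $d$ of the inverse correlation matrix.

## 4. Exact Cross Validation for the LHS-Maximin design

Let $d\ge2$, and let $\mathrm{sep}(X)$ be the smallest distance between two points of $X$. As in Bachoc (2013), the LHS-Maximin design is the one with the largest $\mathrm{sep}$ among $M$ independent LHS designs.

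Let $\pi_r$ be the LHS law conditioned on $\mathrm{sep}(X)>r$. Given the discarded designs, the selected one has law $\pi_r$, where $r$ is their best separation, with $r=0$ if $M=1$. It is therefore enough to study $\pi_r$. With $V_d$ the volume of the unit ball, set
$$\theta=nV_d\max(r,1/n)^d .$$
Let $\lambda$ be the density of $x_1$ under $\pi_r$, and let $\pi_r^u$ be the law of the design given $x_1=u$.

**Theorem 4.1.** *Assume $\theta\le(10d)^{-3}$ and $n\ge32d^2(4d+3)^2$. Then $1/2\le\lambda\le2$. For almost every $u$, there is a coupling of $X\sim\pi_r$ and $X^u\sim\pi_r^u$ such that*
$$\mathbb E\,|X\setminus X^u|\le4d+4 .$$

If $U$ has density $\lambda$, then $X^U$ has law $\pi_r$. The rule $T=X\cap X^U$ therefore gives $\kappa(\pi_r,\lambda)\le4d+4$.

The same rule serves when $U$ is uniform. The CV estimator of Section 2, built for $\lambda$ and applied to the weighted score $s/\lambda(U)\in[0,2]$, is exactly unbiased for the uniform Risk. Proposition 2.4 applies with $L=4$, since given $X^U$ the point $U$ is selected with probabilities proportional to $1/\lambda$.

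The theorem allows $r=(10d)^{-3/d}(nV_d)^{-1/d}$. Comparing volumes shows that no design has separation above $(2+o(1))(nV_d)^{-1/d}$. Separation of optimal order is thus compatible with a bounded validation cost.

The coupling draws from conditional laws of $\pi_r$, and we make no claim about its computational cost. When $\theta$ is small, an explicit rule is nearly exact.

**Proposition 4.2.** *Assume $n\ge8d$ and $\theta\le(10d)^{-3}$. Let $X\sim\pi_r$, let $U$ be uniform, and delete $N$ together with one independent uniform label. Then $\delta\le4(d+1)\theta$. The set of Corollary 3.2, built on this training set, has coverage at least $1-\alpha-4(d+1)\theta$.*

The next proposition relates $\theta$ to $M$.

**Proposition 4.3.** *For the LHS design and each $t>0$, there is $c>0$ such that $\mathbb P(\mathrm{sep}(X)>tn^{-1/d})\le e^{-cn}$ for large $n$. If $n\ge8d$ and $\theta\le(10d)^{-3}$, then $\mathbb P(\mathrm{sep}(X)>r)\ge e^{-8n\theta}$.*

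By a union bound, $\log M=o(n)$ implies that $\theta\to0$ in probability. Likewise, there is $c_d>0$ such that Theorem 4.1 applies with probability tending to one whenever $M\le e^{c_dn}$.

## 5. Ordinary Leave-One-Out for Matérn Kriging

Theorem 3.1 rules out a guarantee for ordinary LOO that covers all predictors. We now show that Matérn Kriging does have one, without any assumption on $f$.

Fix a Matérn correlation function, with regularity $\nu>0$ and arbitrary correlation lengths. For a finite set $W$, let $\hat y_W(x)$ and $c_W^2(x)$ be the simple Kriging mean and variance, for a unit global variance. Define
$$Z(x|W)=\frac{f(x)-\hat y_W(x)}{c_W(x)},\qquad Z_i=Z(x_i\,|\,X\setminus\{x_i\}),\qquad\hat\sigma^2=\frac1n\sum_{i=1}^nZ_i^2 .$$
Here $\hat\sigma^2$ is the CV variance estimator of Bachoc (2013).

Let $H_{LOO}$ be the empirical distribution function of the $Z_i$, and let $H$ be the distribution function of $Z(U|X)$ given $X$. Their Lévy distance at scale $\hat\sigma$ is
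$$\Delta=\inf\big\{\epsilon>0:\ H_{LOO}(t-\epsilon\hat\sigma)-\epsilon\le H(t)\le H_{LOO}(t+\epsilon\hat\sigma)+\epsilon\ \text{ for all }t\big\}.$$

**Theorem 5.1.** *Let $d\ge2$, and let $X$ be the LHS-Maximin design among $M_n\ge1$ candidates.*

1. *If $\log M_n=o(n)$, then $\sup_f\mathbb E\Delta\to0$, the supremum being over all measurable $f$.*
2. *If $\nu<1$ and $\limsup n^{-1}\log M_n>0$, then $\sup_f\mathbb E\Delta$ does not tend to $0$.*

For example, let $\hat t$ be the empirical $(1-\alpha)$ quantile of the $|Z_i|$, and fix $\epsilon>0$. Under item 1, with probability tending to one, the intervals $\hat y_X(x)\pm(\hat t+\epsilon\hat\sigma)c_X(x)$ contain $f(x)$ on a fraction at least $1-\alpha-2\epsilon$ of the domain. By a union bound, item 1 also holds after any data-driven choice from a fixed finite set of Matérn correlations.

The failure in item 2 has a geometric cause. A strongly separated design never shows how $f$ behaves close to an observation point, which is where the Kriging variance is smallest.

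## 6. Conclusion

The Risk of every predictor can be estimated without bias, in the sense of Definition 2.1, exactly when the training points and the prediction point can be embedded in a copy of the design. The number of deletions that this requires measures the suitability of a DOE for CV. It is about $d$ for Latin hypercubes, and remains of order $d$ up to a separation of optimal order. For Matérn Kriging with $d\ge2$, no deletion is needed asymptotically as long as the maximin search is subexponential.

The finite-sample results concern bias and marginal coverage. They do not bound the variance of CV for an unstable predictor. The constants of Section 4 are not optimized, and do not cover the values $n=100$, $M=1000$ used by Bachoc (2013). Theorem 5.1 concerns distributions rather than second moments. Its extension to product correlation functions and to continuously estimated correlation lengths remains open.

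## Appendix A. Proofs for Section 2

**Proof of Theorem 2.2.** Represent $T$ and $X'$ as tuples. The couplings form a weakly compact set, and $g=\max_{z\in T\cup\{U\}}\mathrm{dist}(z,X')$ is continuous. Hence the minimum $\delta$ of $\mathbb P(g>0)$ is attained.

For an optimal coupling, set
$$e(X',f|_{X'})=\mathbb E\big[\,s\,\mathbf 1_{g=0}+\tfrac12\mathbf 1_{g>0}\ \big|\ X'\big].$$
This uses $f$ only on $X'$, and its bias is at most $\delta/2$.

For the lower bound, we combine the duality of Strassen (1965) with the secret sharing idea of Ito et al. (1987). Partition the cube into dyadic cells of side $2^{-k}$. Let $A_k$ and $B_k$ be the sets of cells meeting $T\cup\{U\}$ and $X'$ respectively. By the max-flow min-cut theorem,
$$\delta_k:=\min_{\text{couplings}}\mathbb P(A_k\not\subset B_k)=\max_{\mathcal A}\Big[\mathbb P(A_k\in\mathcal A)-\mathbb P(B_k\text{ contains some }A\in\mathcal A)\Big],$$
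where $\mathcal A$ ranges over families of nonempty sets of cells.

Lift an optimal coupling of $(A_k,B_k)$ to one of $(T,U)$ and $X'$. It satisfies $\mathbb P(g>\sqrt d\,2^{-k})\le\delta_k$. A weak limit along a suitable subsequence satisfies $\mathbb P(g>\epsilon)\le\liminf\delta_k$ for all $\epsilon>0$. Thus $\delta\le\liminf\delta_k$, and it suffices to prove $\mathcal B\ge\delta_k/2$.

Take an optimal $\mathcal A$, and write the bracket as $P_1-P_2$. Fix $\tau\in\{-1,1\}$. Independently for each $A\in\mathcal A$, draw signs $(\epsilon_{A,C})_{C\in A}$ uniformly, subject to their product being $\tau$. Let $f$ be constant on each cell $C$, with a value that encodes all the signs $\epsilon_{A,C}$ for which $A\ni C$.

Let the score be $1$ if $A_k\in\mathcal A$ and the decoded signs $(\epsilon_{A_k,C})_{C\in A_k}$ have product $1$. Let it be $0$ otherwise. The Risk is then $P_1$ if $\tau=1$, and $0$ if $\tau=-1$.

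Any proper subfamily of $(\epsilon_{A,C})_{C\in A}$ consists of independent uniform signs. So, given the design, the law of the observations does not depend on $\tau$ unless the design meets all the cells of some $A\in\mathcal A$. The means of any estimator under the two values of $\tau$ therefore differ by at most $P_2$. Its bias is at least $(P_1-P_2)/2$ for some $f$. ∎

**Proof of Proposition 2.4.** Put $U_0=U$. The pairs $(T_j,U_j)$, $0\le j\le m$, are independent and identically distributed given $X'$. Say that $i$ beats $j$ if $U_j\in T_i$ and
$$\mathrm{res}(T_i\cap T_j,U_i,f(U_i))>\mathrm{res}(T_i\cap T_j,U_j,f(U_j)).$$
Two indices cannot beat each other.

We count as in Barber et al. (2021). If $k\ge1$ indices each have at least $(1-\alpha)(m+1)$ wins, then
$$k(1-\alpha)(m+1)\le k(k-1)/2+k(m+1-k),$$
so that $k\le2\alpha(m+1)$. Non-coverage means that $0$ is such an index. By exchangeability, this has probability at most $2\alpha$.

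The second claim follows by conditioning on $(X',T_0)$, since $|X'\setminus T_0|=|X\setminus T_0|$. ∎

## Appendix B. Proofs for Section 3

The law of $(X,U)$ is invariant under permutations of the slabs in each direction, and these permutations leave $N$ unchanged. They act transitively on the slab patterns of Latin tuples of a given length. The positions within the slabs are independent and uniform. Since $((x_i)_{i\notin N},U)$ is Latin, item 1 follows.

By the same symmetry, any $n-k+1$ points of the LHS design form a uniform Latin tuple. Hence, given $|N|=k$, the pair $(T,U)$ has the law of $(X\setminus B,x_i)$ with $|B|=k$ and $i\in B$. It can therefore be completed to an LHS design. This proves item 2.

If $T$ contains a mate, then $T\cup\{U\}$ almost surely has two distinct points in one slab, and lies in no Latin design. With item 2, this gives $\kappa=\mathbb E|N|$ and item 3.

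In item 4, all the mates are deleted with probability $(k/n)^d$. On this event, the symmetry argument again embeds $(T,U)$ in an LHS design. On its complement, no embedding is possible.

Corollary 3.2 follows by ranking the $|T|+1\ge n-d+1$ residuals obtained for $y=f(U)$, which are exchangeable given $N$. ∎

## Appendix C. Proofs for Section 4

Throughout, $d\ge2$ and $n\ge8d$.

### C.1. Marginal densities

A *state* consists of $m$ available slabs in each direction and a measurable forbidden region $F$. Let $P$ be the uniform law on Latin $m$-tuples in the available slabs. Call a tuple *valid* if it avoids $F$ and has separation larger than $r$. Let $P^*$ be $P$ conditioned on validity.

Let $\beta$ bound the $(d-1)$-volume of the sections of $F$ by hyperplanes orthogonal to the axes. The state is *admissible* if
$$m\ge n-\frac n{4d}\qquad\text{and}\qquad\gamma:=\beta+\theta\le\frac1{32d^2}.$$
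Under $P$, the density of one point given at most two others is then at most $(n/(m-2))^d\le2$.

The next lemma adapts the lopsided local lemma (Erdős and Spencer, 1991) and its distributional form (Haeupler et al., 2011).

**Lemma C.1.** *In an admissible state, $P(\text{valid})\ge(1+8\gamma)^{-m}$. The joint density of any $k$ points under $P^*$ is at most $(1+8\gamma)^{kd}$ times their density under $P$. This factor is at most $2$ when $k\le2d$.*

*Proof.* For a set $D$ of available slabs, let $E_D$ be the event that the points lying in no slab of $D$ form a valid tuple. For a Latin tuple $z=(z_1,\dots,z_k)$ in the available slabs, let $D(z)$ be the set of its $kd$ slabs. We claim that
$$P(E_D\mid x_1=z_1,\dots,x_k=z_k)\le P(E_{D\cup D(z)}).\tag{C.1}$$

To see this, draw $X$ from $P$ and delete its points lying in slabs of $D(z)$. At most $m-k$ points remain. By the symmetry of Appendix B, given their number, they form a uniform Latin tuple in the other available slabs. Complete this tuple uniformly to $m-k$ points in those slabs, and add $z$. The resulting set has the conditional law in (C.1). If it satisfies $E_D$, then $X$ satisfies $E_{D\cup D(z)}$. This proves the claim.

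We now show, by downward induction on $D$, that for every available slab $S$,
$$P(E_{D\cup\{S\}})\le(1+8\gamma)P(E_D).\tag{C.2}$$
This is trivial if $S\in D$. Otherwise put $D'=D\cup\{S\}$. On $E_{D'}\setminus E_D$, the point in $S$ lies in $F$ or within distance $r$ of another point. Under $P$, it lies in $F$ with probability at most $2\beta$, and its mean number of such neighbours is at most $2\theta$.

Condition on the one or two offending points. Then (C.1) and the induction hypothesis give
$$P(E_{D'})-P(E_D)\le2\gamma(1+8\gamma)^{2d}P(E_{D'})\le4\gamma P(E_{D'}),$$
which implies (C.2).

The event $E_D$ is certain when $D$ contains the $m$ slabs of one direction. This gives the first assertion. The second follows from Bayes' formula, (C.1) with $D=\emptyset$, and (C.2). ∎

### C.2. Moving one point

Fix a label $a$. We define a map $\Phi_a(X,u)=(X',u')$ that moves $x_a$ to $u$ and keeps the design Latin. Such switchings are classical in Poisson approximation (Barbour et al., 1992).

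In direction $q$, write $u_q=(k-\eta)/n$, so that $p_q(b_q)=k$. Exchange the values $p_q(a)$ and $p_q(b_q)$, replace $k$ by the old value of $p_q(a)$, and exchange $\xi_{a,q}$ with $\eta$.

Then $x'_a=u$ and $u'=x_a$. The mates of $u'$ in $X'$ have the same labels $b_q$, and only the points with labels in $N\cup\{a\}$ move. The map is an involution on the discrete variables and exchanges uniform variables. It is therefore an involution that preserves the product of the LHS law and Lebesgue measure.

**Lemma C.2.** *Consider an admissible state with $m=n$. For $X\sim P^*$ and $u\notin F$, the design $X'$ is valid with probability at least $1-4(d+1)\gamma$. Outside $F$, the density of $x_a$ under $P^*$ is at least $1-4(d+1)\gamma\ge1/2$.*

*Proof.* Count the violations in $X'$ that involve a label of $N\cup\{a\}$. Under $P$, the design $X'$ is an LHS design conditioned on $x'_a=u$, and the $b_q$ are independent of it. The mean count is thus at most $(d+1)(2\theta+2\beta)$.

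The count is a sum, over the possible labels, of indicators that each depend on at most $d+2$ points of $X$. By Lemma C.1, its mean under $P^*$ is at most twice as large. This proves the first claim.

The map $\Phi_a$ preserves the restriction of $P^*\otimes\mathrm{Leb}$ to the event that $X'$ is valid, and it exchanges $x_a$ and $u$. The second claim follows. ∎

With $F=\emptyset$, the two lemmas give $1/2\le\lambda\le2$.

**Proof of Proposition 4.2.** Let $a$ be the uniform label, and let $(X',U')=\Phi_a(X,U)$. By Lemma C.2 and its proof, the laws of $(X',U',a)$ and $(X,U,a)$ are within total variation distance $4(d+1)\theta$. Since $T\cup\{U\}\subset X'$, the bound on $\delta$ follows.

Moreover, $(T,U)=(X'\setminus(N\cup\{a\}),x'_a)$ is within the same distance of $(X\setminus(N\cup\{a\}),x_a)$. The latter is exchangeable given the labels, which are independent of $X$. This gives the coverage bound. ∎

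### C.3. Proof of Theorem 4.1

We use a recursive coupling, in the spirit of van den Berg and Maes (1994) and Goldberg et al. (2005). Here a disagreement can spread through slabs as well as through nearby points.

**The exploration.** We reveal subsets $A\subset X$ and $A'\subset X^u$ of equal size. Each design has a state, formed by its unoccupied slabs and by a region known to contain none of its unrevealed points. Whenever a point is revealed, its ball of radius $r$ is added to the forbidden region of its own design. The point is called *open* until this ball has also been added for the other design.

At every step, each design is extended according to the law $P^*$ of its current state. Given the history, its unrevealed part then has the law $P^*$ of the updated state. Both designs therefore keep their prescribed laws.

Let $N_1$ be the number of slabs occupied by $A'$ but not by $A$, and let $N_2$ be the number of open points. We start with $A'=\{u\}$ and with $A$ equal to one uniformly chosen point of $X$. Thus $N_1\le d$ and $N_2=2$.

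If $N_1=N_2=0$, the two states coincide, and we stop and complete the designs identically. If instead $|A|>n/(4d)$, we stop and complete them independently.

Until then, both states are admissible. Indeed, put $\bar r=\max(r,1/n)$. Since $A$ and $A'$ are Latin, at most $8n\bar r$ of their balls meet a given hyperplane orthogonal to an axis. As $V_{d-1}\le dV_d/2$, we may take $\beta=4d\theta$, so that $\gamma\le5d\theta$.

**Slab step, used when $N_1>0$.** In some direction, there is a slab $S$ available only for $X$ and a slab $S'$ available only for $X^u$. Reveal the point of $X$ in $S$ and the point of $X^u$ in $S'$, coupled as follows.

In each other direction, fix a bijection between the two sets of available slabs that is the identity on their intersection. By Lemma C.1, the other $d-1$ slabs of each point have a joint law within total variation distance $8d\gamma$ of the uniform law. We can thus make them correspond under the bijections, outside an event $\mathcal E$ of probability at most $16d\gamma\le1/(8d)$.

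This step increases $|A|$ by $1$ and $N_2$ by $2$. The increment of $N_1$ is at most $-1+d\,\mathbf 1_{\mathcal E}$.

**Ball step, used when $N_1=0<N_2$.** Take an open point. Reveal the $J$ unrevealed points of the other design that lie in its ball, and add this ball to the forbidden region of that design. Then reveal $J$ uniformly chosen points of the first design, to restore equal sizes.

This step increases $|A|$ by $J$ and $N_1$ by at most $dJ$. The increment of $N_2$ is $2J-1$. Lemma C.1 gives $\mathbb EJ\le4\theta$ and $\mathbb EJ(J-1)\le8\theta^2$, conditionally on the history.

**Size of the exploration.** Each step reveals a point in both designs or closes an open point, so the number $\tau$ of steps is bounded. Let $\Psi_0=4d+3$, and give $\Psi$ the increments
$$-1+4d\,\mathbf 1_{\mathcal E}\quad\text{at a slab step},\qquad-1+(4d+3)J\quad\text{at a ball step}.$$
Then $\Psi\ge|A|+4N_1+N_2$ at all times.

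Given the history, each increment has mean at most $-1/2$ and second moment at most $2d+1$. Optional stopping yields $\mathbb E\Psi_\tau+\mathbb E\tau/2\le4d+3$. Since $\Psi\ge0$, it also yields
$$\mathbb E\Psi_\tau^2\le(4d+3)^2+(2d+1)\mathbb E\tau\le2(4d+3)^2 .$$

If the designs are completed identically, then $|X\setminus X^u|\le|A|\le\Psi_\tau$. Otherwise $\Psi_\tau>n/(4d)$. By Markov's inequality,
$$\mathbb E|X\setminus X^u|\le4d+3+n\cdot\frac{32d^2(4d+3)^2}{n^2}\le4d+4 .\qquad∎$$

### C.4. Proof of Proposition 4.3

The lower bound is Lemma C.1 with $m=n$ and $F=\emptyset$.

For the upper bound, partition the domain into equal cubes of diameter at most $tn^{-1/d}$ and volume $(w+o(1))/n$, for a small fixed $w\in(0,1)$. Let $g$ be the number of cubes that contain at least two points.

The sides of these cubes are much larger than $1/n$, because $d\ge2$. So the number $J$ of points in a cube satisfies $\mathbb E\binom J2\to w^2/2$ and $\mathbb E\binom J3\le w^3/6+o(1)$. Since $\mathbf 1_{J\ge2}\ge\binom J2-2\binom J3$, we get $\mathbb Eg\ge c'n$ for some $c'>0$.

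Reveal the points one at a time, as in Maurey (1979). Two positions of the next point can be coupled, by exchanging slabs, so that the completed designs differ in at most $d+1$ points. The martingale differences of $g$ are thus bounded by $d+1$. Azuma's inequality gives $\mathbb P(g=0)\le e^{-cn}$. Finally, $\mathrm{sep}(X)>tn^{-1/d}$ implies $g=0$. ∎

## Appendix D. Proof of Theorem 5.1

### D.1. Two Sobolev estimates

The reproducing kernel Hilbert space of the Matérn correlation on the cube is the Sobolev space $H^{\nu+d/2}$, with an equivalent norm $\|\cdot\|$.

We use the sampling inequality of Arcangéli et al. (2007, Theorem 4.1). Suppose that $g$ vanishes on a finite set $W$, that every point of the cube is within distance $h$ of $W$, and that $h$ is small enough. Then
$$\|g\|_\infty\le Ch^\nu\|g\|,\qquad\|g\|_{L^2}+h\|\nabla g\|_{L^2}\le Ch^{\nu+d/2}\|g\|.$$

Recall that $c_W(x)$ is the supremum of $g(x)$ over such $g$ with $\|g\|\le1$. Also, the integral of $g^2$ over a section $\{x_q=t\}$ is at most $\|g\|_{L^2}^2+2\|g\|_{L^2}\|\nabla g\|_{L^2}$. Hence
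$$c_W^2\le Ch^{2\nu},\qquad\int_{\{x_q=t\}}g^2\le Ch^{2\nu+d-1}\|g\|^2 .\tag{D.1}$$

Next, let $Q$ be the inverse correlation matrix of any finite set $W$. Suppose that each point of $G\subset W$ is at distance at least $h_-\le1$ from all other points of $W$. Then
$$\|Q_{GG}\|_{op}\le Ch_-^{-2\nu}.\tag{D.2}$$

Indeed, $v^tQ_{GG}v$ is the least squared norm of a function equal to $v$ on $G$ and to $0$ on $W\setminus G$. One such function is $\sum_{x\in G}v_x\varphi((\cdot-x)/h_-)$, where $\varphi$ is smooth, is supported in the ball of radius $1/2$, and has $\varphi(0)=1$. Its squared $H^k$ norm is at most $Ch_-^{d-2k}|v|^2$ for integers $k\ge0$. By interpolation, the same holds for $k=\nu+d/2$.

### D.2. Proof of item 1

By Section 4, it is enough to prove that $\Delta\to0$ in probability under $\pi_r$, for every sequence with $\theta\to0$ and every sequence $f=f_n$. We write $\Lambda$ for a deterministic quantity bounded by a power of $\log n$, which may change from line to line. We write whp for "with probability tending to one".

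**Geometry of the design.** Partition the domain into equal cubes of volume $(1+o(1))\log^2n/n$. Each cube contains at least $\log^2n$ disjoint sets of volume $1/(8n)$.

Conditioning on some of these sets being empty gives an admissible state with $m=n$. In this state, the one-point density is at least $1/2$ outside $F$, and the two-point density is at most $4$. By Bonferroni's inequality, the next set is hit with probability at least $1/16-1/32$. Hence whp no cube is empty.

Consequently, whp, (D.1) holds with $h=C(\log^2n/n)^{1/d}$ for every $W$ obtained by deleting at most $d+2$ points of $X$. We work on this event.

Put $h_-=(n\log n)^{-1/d}$, so that $h/h_-\le\Lambda$. Let $G$ be the set of design points at distance at least $h_-$ from all the others. By Lemma C.1, a uniform label belongs to $G$ whp.

**Effect of deletions on the LOO errors.** Let $B$ consist of at most $d+1$ independent uniform labels, independent of $X$, and let $T=X\setminus B$. We may assume that $B\subset G$.

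Let $Q$ be the inverse correlation matrix of $X$, and put $v=Qf|_X$. The matrix $\Sigma=(Q_{BB})^{-1}$ is the Kriging covariance at $B$ given $T$. By (D.1) and (D.2), its eigenvalues lie between $ch_-^{2\nu}$ and $Ch^{2\nu}$. For $i\notin B$, set
$$\zeta^2=v_B^t\Sigma v_B,\qquad\rho_i^2=\frac{Q_{iB}\Sigma Q_{Bi}}{Q_{ii}},\qquad Z_i^T=Z(x_i\,|\,T\setminus\{x_i\}).$$

The virtual LOO formula (Dubrule, 1983) gives $Z_i=v_i/\sqrt{Q_{ii}}$. When $B$ is deleted, block inversion replaces $v_i$ by $v_i-Q_{iB}\Sigma v_B$ and $Q_{ii}$ by $Q_{ii}(1-\rho_i^2)$. Therefore
$$\Big|\sqrt{1-\rho_i^2}\;Z_i^T-Z_i\Big|\le\rho_i\zeta .\tag{D.3}$$

We need three bounds.

- We have $1-\rho_i^2=\det\Sigma/\det\Sigma_i$, where $\Sigma_i$ is the Kriging covariance at $B$ given $T\setminus\{x_i\}$. By (D.1), $1-\rho_i^2\ge1/\Lambda$.
- We have $\zeta^2\le\Lambda\sum_{b\in B}Z_b^2$, and this sum has mean at most $(d+1)\hat\sigma^2$ given $X$. So whp both the sum and $\zeta^2$ are at most $\Lambda\hat\sigma^2$.
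- By Cauchy–Schwarz, $\sum_{b\in G}Q_{ib}^2\le Q_{ii}\|Q_{GG}\|_{op}$. Hence $\mathbb E[\rho_i^2\mathbf 1_{i\notin B,\,B\subset G}\mid X]\le\Lambda/n$ for every $i$.

The first bound and (D.3) give $|Z_i^T-Z_i|\le\Lambda\rho_i(\zeta+|Z_i|)$. Put $\hat\sigma_T^2=n^{-1}\sum_{i\notin B}(Z_i^T)^2$. The other two bounds and Markov's inequality give, whp,
$$\sum_{i\notin B}(Z_i^T-Z_i)^2\le\Lambda\hat\sigma^2,\qquad|\hat\sigma_T-\hat\sigma|\le\Lambda n^{-1/2}\hat\sigma .\tag{D.4}$$

**Effect of deletions on the prediction errors.** Now take $B=N\cup\{a\}$, where $a$ is an independent uniform label. Let $x$ be either $U$ or another independent uniform point.

For $b\in B$, let $L_b(x)$ be the Kriging weight of $x_b$ in $\hat y_X(x)$. The function $L_b$ vanishes on $X\setminus\{x_b\}$ and has squared norm $Q_{bb}\le Ch_-^{-2\nu}$.

Given $X$ and any one of the labels $a,b_1,\dots,b_d$, the point $x$ is uniform on the cube or on a slab. So (D.1) gives $\sum_{b\in B}L_b(x)^2\le\Lambda h^{d-1}$ whp. Moreover, $\mathrm{dist}(x,X)\ge h_-$ whp, and then (D.2) gives $c_X^2(x)\ge ch_-^{2\nu}$.

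The Kriging update formulas are
$$\hat y_X(x)-\hat y_T(x)=L_B(x)^t\Sigma v_B,\qquad c_T^2(x)-c_X^2(x)=L_B(x)^t\Sigma L_B(x).$$
Write the last quantity as $\rho^2c_X^2(x)$. Then, whp,
$$\rho^2\le\Lambda h^{d-1},\qquad\Big|\sqrt{1+\rho^2}\;Z(x|T)-Z(x|X)\Big|\le\rho\zeta\le\Lambda h^{(d-1)/2}\hat\sigma .\tag{D.5}$$
Since $d\ge2$, we have $\Lambda h^{(d-1)/2}\to0$.

**Comparison of the two distributions.** Let $\psi$ be Lipschitz, and constant near $+\infty$ and near $-\infty$. With the conventions $0/0=0$ and $z/0=\pm\infty$ for $z\neq0$, set
$$D(X)=\int\psi\big(Z(x|X)/\hat\sigma\big)\,dx-\frac1n\sum_i\psi(Z_i/\hat\sigma).$$

Let $(X',U')$ equal $\Phi_a(X,U)$ if the resulting design has separation larger than $r$, and $(X,U)$ otherwise. Then $(X',U',a)$ has the law of $(X,U,a)$, and it has the same $B$ and $T$. By Lemma C.2, $x'_a=U$ whp. Primes will denote quantities computed on $X'$.

The bounds (D.4) and (D.5) hold for both designs. They show that $D(X)$ and $D(X')$ are both within $o_P(1)$ of the same quantity computed on $T$. They also give
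$$\psi\big(Z(U|X)/\hat\sigma\big)=\psi\big(Z(U|T)/\hat\sigma_T\big)+o_P(1)=\psi(Z'_a/\hat\sigma')+o_P(1).$$
For the last equality, apply (D.4) to $X'$ with only $N$ deleted, and evaluate it at the independent uniform label $a$.

All these variables are bounded. Hence
$$\begin{aligned}\mathbb E\,D(X)^2&=\mathbb E\big[D(X)\psi(Z(U|X)/\hat\sigma)\big]-\mathbb E\big[D(X)\psi(Z_a/\hat\sigma)\big]\\&=\mathbb E\big[D(X')\psi(Z'_a/\hat\sigma')\big]-\mathbb E\big[D(X)\psi(Z_a/\hat\sigma)\big]+o(1)=o(1).\end{aligned}$$

Fix a small $\epsilon>0$. Apply this to the finitely many functions that decrease linearly from $1$ to $0$ on $[j\epsilon,(j+1)\epsilon]$, for integers $|j|\le\epsilon^{-2}+1$. By the definition of $\hat\sigma$, at most a fraction $\epsilon^2$ of the $|Z_i|$ exceed $\hat\sigma/\epsilon$. It follows that $\Delta\le3\epsilon$ whp. ∎

### D.3. Proof of item 2

By the lower bound in Proposition 4.3, there are $t>0$ and a subsequence along which $\mathrm{sep}(X)>tn^{-1/d}$ whp. We work on this event. By (D.2), $\|Q\|_{op}\le w^2$, where $w=Cn^{\nu/d}$.

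Let $f$ take independent standard Gaussian values on the cells of side $n^{-2}$, independently of $(X,U)$. Given $X$, each $Z_i$ is centered Gaussian, with variance $(Q^2)_{ii}/Q_{ii}\le w^2$. By Jensen's inequality, $\mathbb E[\exp(\hat\sigma^2/(4w^2))\mid X]\le\sqrt2$. Thus, for fixed $K$,
$$\mathbb P(|Z_1|\ge Kw)+\mathbb P(\hat\sigma>Kw)\le4e^{-K^2/4}+o(1).$$

Since $\nu<1$, predicting from the nearest design point gives $c_X^2(x)\le C\,\mathrm{dist}(x,X)^{2\nu}$. Outside an event of probability $o(1)$, the cell of $U$ contains no design point. Then $Z(U|X)$ is conditionally Gaussian, with variance at least $c_X^{-2}(U)$.

For large $K$, the balls of radius $K^{-1/\nu}n^{-1/d}$ around the design points are disjoint. They cover a volume at least $cK^{-d/\nu}$ of the cube, and on them $c_X^{-2}\ge cK^2w^2$. Hence
$$\mathbb P\big(|Z(U|X)|>2Kw\big)\ge c'K^{-d/\nu}-o(1),$$
with $c'>0$ independent of $K$.

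Suppose that $\sup_f\mathbb E\Delta\to0$. Then $\mathbb E\Delta\to0$ also for this random $f$. By the definition of $\Delta$, the last two displays give $c'K^{-d/\nu}\le4e^{-K^2/4}$, which is false for large $K$. ∎
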